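# The simultaneous Waring problem in degree at least four and the identifiability of contrastive ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datasets that mix the same patterns with different strengths have cumulant tensors that share their rank one terms. Finding the number of shared terms needed for generic tensors is the simultaneous Waring problem, which goes back to London and Terracini. We solve it for complex symmetric tensors of every order $d\ge4$, in any number $p\ge2$ of variables, and for any number $m\ge2$ of tensors. With $N=\binom{p+d-1}{d}$, the $m$-tuples that share $r\le N$ terms form a set of dimension $\min\{mN,\ r(m+p-1),\ r(m+N-r)\}$, with no exceptions. We apply our method to contrastive independent component analysis with one foreground and any number of backgrounds. For cumulants of order at least four, we prove generic identifiability when the two necessary parameter counts hold with margins of $p$ and $2p$.

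## 1. Introduction

Measurements of one system are often collected under several conditions. The underlying patterns may be common to all conditions while their strengths vary, so that the datasets together determine more patterns than any one of them does. Contrastive independent component analysis (cICA), due to Wang, Maraj and Seigal [WMS24], is a model of this kind. Its identifiability is the uniqueness of a joint decomposition of cumulant tensors. For unrelated strengths, the guarantee in [WMS24] uses a single tensor. Remark 4.4 of that paper suggests stacking the tensors and studying Segre–Veronese varieties, and observes that the available results do not cover the model.

The stacked problem has been open even when every pattern appears in every dataset. It asks how many $d$-th powers of linear forms are needed to span $m$ generic forms of degree $d$ in $p$ variables. For one form, the answer is the Alexander–Hirschowitz theorem [AH95]. London found in 1890 that two ternary cubics need six cubes, although a parameter count predicts five [Lon90]. Terracini treated pairs of ternary forms in 1915 [Ter15]. A conjecture of Abo and Brambilla predicts that no exception like London's occurs for $m\ge2$ forms of higher degree [AB13].

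We prove this prediction. Let $d\ge4$, $m,p\ge2$ and $N=\binom{p+d-1}{d}$. Over $\mathbb C$, the number of powers needed for $m\le N$ generic forms is
$$\max\left\{m,\ \left\lceil\frac{mN}{m+p-1}\right\rceil\right\}.$$
More precisely, we find the dimension of every secant variety of $\mathbb P^{m-1}\times\mathbb P^{p-1}$ in bidegree $(1,d)$ (Theorem 4.1). We do not treat $d=2,3$.

We then consider cICA with one foreground, $m-1$ backgrounds, $r$ shared patterns and $\ell$ foreground patterns. Generic identifiability from the $d$-th cumulants requires
$$r+\ell p\le N\qquad\text{and}\qquad r(m+p-1)+\ell p\le mN .$$
For $d\ge4$, these inequalities are sufficient once they hold with margins $p$ and $2p$, respectively (Theorem 4.4). The margins do not grow with the number of datasets.

Both results follow from one interpolation theorem, in which some points carry derivative conditions and the others do not. Allowing the second kind of point reduces any number of forms to at most $p-1$. It also lets us divide the conditions at a single point between a hyperplane and its complement. The proof needs no computer calculation.

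Section 2 sets up the problem and reviews earlier work. Section 3 proves the interpolation theorem. Section 4 derives the results on rank and identifiability. Some elementary inequalities are checked in the Appendix.

## 2. From contrastive ICA to simultaneous decomposition

Consider a foreground $\mathbf x$ and backgrounds $\mathbf y_2,\dots,\mathbf y_m$ in $\mathbb R^p$, given by
$$\mathbf x=A\mathbf z_1+B\mathbf s,\qquad \mathbf y_j=A\mathbf z_j .$$
Within each dataset the sources are independent. The columns $a_1,\dots,a_r$ of $A$ are the shared patterns, and the columns $b_1,\dots,b_\ell$ of $B$ are the foreground patterns. The model of [WMS24] is the case $m=2$. Stacking the $d$-th cumulants gives
$$T=\sum_{i=1}^r\lambda_i\otimes a_i^{\otimes d}+\sum_{j=1}^{\ell}\nu_j\,\mathbf e_1\otimes b_j^{\otimes d}.\tag{1}$$
Here $\lambda_i\in\mathbb R^m$ lists the cumulants of the $i$-th shared source in the $m$ datasets, and $\mathbf e_1,\dots,\mathbf e_m$ are the coordinate vectors. When $\ell=0$, this is a simultaneous Waring decomposition of the slices of $T$.

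We work over $\mathbb C$. Generic means outside a proper Zariski closed set. The decomposition (1) is *unique* if every expression of this shape for $T$, with the same $r$ and $\ell$, has the same summands. Generic uniqueness over $\mathbb C$ implies uniqueness for almost all real parameters.

Put $n=p-1$. Let $S_d$ be the space of forms of degree $d$ on $\mathbb P^n$, which has dimension $N$. We use two kinds of linear conditions on a tuple $f=(f_1,\dots,f_m)\in S_d^m$.

- A *plain point* $a\in\mathbb P^n$ requires $f(a)=0$. This is $m$ conditions.
- A *marked point* $(a,\lambda)$, with mark $\lambda\in\mathbb C^m\setminus\{0\}$, requires that $f(a)=0$ and that the form $\lambda\cdot f$ be singular at $a$. This is $m+n$ conditions.

For $m=1$ these are the usual simple and double points.

Forms are dual to symmetric tensors via $\langle g,a^{\otimes d}\rangle=g(a)$. A tuple $f$ annihilates all first-order variations of $\lambda\otimes a^{\otimes d}$ exactly when it satisfies the conditions of $(a,\lambda)$. Thus, for $\ell=0$, the dimension of the set of tensors (1) is the rank of the conditions at $r$ generic marked points. This is Terracini's lemma.

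### 2.1. Related work

Modern treatments of the simultaneous problem include [DF01, Fon02, CaC03, AGMO18]. The generic problem for binary forms is settled; see [CaC03], and [GJM26] for recent work on binary forms. Ballico, Bernardi and Catalisano solved the case $m=2$ [BBC12].

The closest result for general $m$ is due to Bernardi, Carlini and Catalisano [BCC11]. For $d\ge3$, they find the dimension for all but $m-1$ values of $r$, and for all $r$ when $m+p-1$ divides $N$. The missing values surround $mN/(m+p-1)$, so they are the ones that decide the generic rank. Segre–Veronese varieties with at least two factors and all degrees at least three are non-defective [GO22, ABGO24]. With a factor of degree one, the bounds in [BC23, ABGO24] again leave an interval of undecided ranks. To our knowledge, no earlier result closes this interval for all $m$ and $p$ in any degree $d\ge2$.

Our proof builds on several known ideas.

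- Specializing marks to complementary subspaces is used in [AOP09, BCC11].
- Lemma 3.3 is a version of the differential Horace method [AH00]. Hirschowitz and Simpson divide the fiber of a vector bundle between a hyperplane and its complement in [HS96].
- Using approximate bounds inside a Horace step to get an exact result is a strategy of [ABGO24].
- The rescaling argument in Theorem 4.4 follows Chiantini and Ottaviani [CO12].

The steps particular to this paper are the reduction to $m\le n$ by means of plain points and the transversality argument in Section 3.3.

## 3. Interpolation at marked and plain points

**Theorem 3.1.** *Let $d\ge4$, $m,n\ge1$ and $0\le t\le r\le N-n$. Assume that $m\ge2$ or $t<r$. Then the conditions on $S_d^m$ at $t$ generic marked points and $r-t$ generic plain points have rank $\min\{mN,\ mr+nt\}$.*

We use two elementary facts throughout. First, the rank of a system of conditions cannot increase under specialization. Our parameter spaces are irreducible, so finitely many lower bounds on generic ranks may be checked at different specializations.

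Second, a generic condition $\lambda\cdot f(a)=0$ lowers the dimension of a nonzero space of tuples by one. The point $a$ may be taken generic in a hyperplane $H$, provided that no nonzero tuple in the space vanishes on $H$.

**Lemma 3.2.** *Let $d\ge3$. The conditions on $S_d$ at $k$ generic double points and $j$ generic simple points have rank $\min\{N,\ k(n+1)+j\}$, provided that $j\ge1$ or $k(n+1)<N$.*

*Proof.* By the Alexander–Hirschowitz theorem [AH95, BO08], the double points give rank $\min\{N,k(n+1)\}$ unless $(n,d,k)$ is one of $(2,4,5)$, $(3,4,9)$, $(4,4,14)$ and $(4,3,7)$. In these four cases $k(n+1)\ge N$ and the rank is $N-1$. Each generic simple point raises the rank by one until it reaches $N$. ∎

### 3.1. Reduction to few forms

We prove Theorem 3.1 by induction on $n$. The case $m=1$ is Lemma 3.2. Set
$$s=N-r\ge n,\qquad \delta=ms-nt .$$
The solution space always has dimension at least $\max\{\delta,0\}$, and we must prove equality.

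Let $W\subset S_d$ be the $s$-dimensional space of forms that vanish at all $r$ points. With $r$ fixed, let $\rho(m,t)$ be the generic rank of the $nt$ derivative conditions on $W^m$. The theorem asserts that $\rho(m,t)=\min\{ms,nt\}$. Placing the marks in two complementary coordinate subspaces gives
$$\rho(m_1+m_2,\,t_1+t_2)\ge\rho(m_1,t_1)+\rho(m_2,t_2)\qquad\text{if } t_1+t_2\le r.\tag{2}$$
A point marked for one group of forms is a plain point for the other group.

If $n=1$, Hermite interpolation gives $\rho(1,t)=\min\{s,t\}$, and (2) proves the theorem. If $s=n$, Lemma 3.2 gives $\rho(1,1)=n$, and (2) again proves the theorem. From now on $n\ge2$.

It is enough to treat $m\le n$. Indeed, let $m>n$. If $t\le s$, then $\rho(m,t)\ge\rho(n,t)=nt$. If $t>s$, then (2) and induction on $m$ give
$$\rho(m,t)\ge\rho(n,s)+\rho(m-n,t-s)=\min\{ms,nt\}.$$
The induction applies even when $m-n=1$, because $t-s<r$.

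Now fix $2\le m\le n$. If $\delta\le-n$, replace a marked point by a plain point. It suffices to show that this smaller system has no nonzero solution. If $\delta\ge m$ and $s>n$, add a plain point. It suffices to show that this larger system is independent. Repeating these steps, we reach either the settled case $s=n$ or a case with
$$2\le m\le n,\qquad -n<\delta<m.\tag{3}$$
We assume (3) for the rest of the section. Then $nt>mn-m\ge n(m-1)$, so $t\ge m$. We write $w=r-t$ for the number of plain points.

### 3.2. Moving points towards a hyperplane

Let $H=\{x_0=0\}$. We degenerate the conditions on $f$ to conditions on a pair $(g,h)$. Here $g$ is an $m$-tuple of forms of degree $d$ on $H$, and $h\in S_{d-1}^m$. Each point either stays off $H$, or moves to a point $a\in H$ at a rate that we call its *height*.

**Lemma 3.3.** *Assign to each point one of the following types, together with any position and mark of that type.*

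| Type of point | Conditions on $(g,h)$ |
|---|---|
| plain or marked, off $H$ | the same conditions, imposed on $h$ |
| plain, height $0$ | $g(a)=0$ |
| plain, height $1$ | $g(a)+h(a)=0$ |
| marked, height $0$ | $(a,\lambda)$ is a marked point for $g$, and $\lambda\cdot h(a)=0$ |
| marked, height $\infty$ | $(a,\lambda)$ is a marked point for the restriction of $h$ to $H$, and $\lambda\cdot g(a)=0$ |

*The generic solution space of the original system has dimension at most that of the solution space of this system.*

*Proof.* For $\tau\ne0$, write $f=\tau g+x_0h$. This is an invertible linear change of unknowns. At a point off $H$, the conditions tend to those on $x_0h$ as $\tau\to0$. These are equivalent to the same conditions on $h$.

For a point of $H$, fix a representative $a=(0,a')$ and consider the moving point $(\tau\eta,a')$. Divide the conditions on the values, and on the derivatives parallel to $H$, by $\tau$. Their limits are the plain or marked conditions at $a$ on the restriction of $g+\eta h$ to $H$. At a marked point, the derivative in $x_0$ gives the further limit condition $\lambda\cdot h(a)=0$. This proves the cases of height $\eta=0$ and $\eta=1$.

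For $\eta\ne0$, the conditions just obtained at a marked point are equivalent to the marked conditions on the restriction of $\eta^{-1}g+h$, together with $\lambda\cdot g(a)=0$. Let $\eta\to\infty$. The rank cannot increase in either limit. ∎

A marked point inside $H$ gives $c=m+n-1$ conditions. Let $M$ and $L$ be the dimensions of the spaces of forms on $H$ of degrees $d$ and $d-1$. Let $N_1=\dim S_{d-1}$ and $N_2=\dim S_{d-2}$. Then
$$N=M+N_1,\qquad N_1=L+N_2,\qquad mN=t(c+1)+mw+\delta.\tag{4}$$
Define $u_0$, $v_0$ and $\bar v$ by
$$mM=u_0c+v_0,\qquad 0\le v_0<c,\qquad \bar v=\max\{v_0,m-1\}.$$
Put $\theta=\binom{n-1}{2}$ if $d=4$, and $\theta=0$ if $d\ge5$. The next lemma is proved in the Appendix.

**Lemma 3.4.** *If $d\ge4$ and $2\le m\le n$, then $u_0\ge mn-2$, $L\ge n^2$, and*
$$\bar v c+u_0+n(m-1)\le m(L-\theta).\tag{5}$$

### 3.3. Few marked points

Suppose that $\max\{t,t+\delta\}\le mn-2$. Then $t\le u_0$, so we can write
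$$mM-tc=mw_0+v,\qquad w_0\ge0,\quad 0\le v<m.$$
Put all the marked points $(a_i,\lambda_i)$, and $w_0$ plain points, at height $0$. Put one plain point $b$ at height $1$. Choose these points and marks generically. The remaining $w_1=w-w_0-1$ plain points stay off $H$, at positions to be chosen.

Set $\sigma=N_1-w_1$. By (4),
$$m\sigma=t+m-v+\delta.\tag{6}$$
Hence $\sigma\le n$. In particular $w_1\ge0$, so there are enough plain points for this assignment.

**The conditions on $g$.** We have
$$M-t-w_0=\frac{t(n-1)+v}{m}\ge n-1,$$
with strict inequality if $v>0$. By Theorem 3.1 on $H$, the points of height $0$ leave a $v$-dimensional space of tuples $g$. If $v>0$, the theorem on $H$ also applies with $b$ added as a plain point, and shows that evaluation at $b$ is injective on this space. In all cases, then, the values $g(b)$ form a subspace $E\subset\mathbb C^m$ of dimension $v$, and $g(b)$ determines $g$.

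The solutions $(g,h)$ therefore correspond bijectively to the tuples $h$ that vanish at the $w_1$ points off $H$ and satisfy
$$\lambda_i\cdot h(a_i)=0\quad(1\le i\le t),\qquad h(b)\in E.\tag{7}$$
The space $E$ depends on the $a_i$ and $\lambda_i$, so we cannot treat it as generic. However, it does not depend on the points off $H$. We choose those points to suit $E$.

**The conditions on $h$.** If $\sigma\le0$, generic points off $H$ force $h=0$, and we are done. Let $1\le\sigma\le n$. Choose generic forms $\phi=(\phi_1,\dots,\phi_\sigma)$ of degree $d-1$, and let $U$ be their span. Their zero set is a nonempty smooth complete intersection with no component in $H$, and they generate its homogeneous ideal. We can thus choose $w_1=N_1-\sigma$ points of this zero set, off $H$, such that the forms of degree $d-1$ vanishing at them are exactly those in $U$. Place the remaining plain points there.

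On $U^m\cong\mathbb C^m\otimes\mathbb C^\sigma$, the conditions (7) are given by
$$\lambda_i\otimes\phi(a_i)\quad(1\le i\le t),\qquad E^\perp\otimes\phi(b).\tag{8}$$
Since $t+1\le n^2\le L$, the points $a_1,\dots,a_t,b$ impose independent conditions in degree $d-1$. So $\phi(a_1),\dots,\phi(a_t),\phi(b)$ is a generic list of vectors in $\mathbb C^\sigma$, and we may bound the rank of (8) by specializing this list.

Any $m$ of the marks form a basis of $\mathbb C^m$, and $t\ge m$. Choose $v$ marks that span a complement to $E^\perp$. Assign the first coordinate vector of $\mathbb C^\sigma$ to their points and to $b$. Divide the other marked points into groups of size $m$, with at most one smaller group at the end. Assign the remaining coordinate vectors to successive groups, and assign zero to any groups left over.

For this list, (8) has rank $\min\{m\sigma,\ t+m-v\}$. By (6), the solution space has dimension $\max\{\delta,0\}$. Lemma 3.3 completes this case.

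### 3.4. Many marked points

Suppose now that $\max\{t,t+\delta\}\ge mn-1$. Define
$$u=\min\{u_0,\ t-m+1\},\qquad w_0=\min\left\{w,\left\lfloor\frac{mM-uc}{m}\right\rfloor\right\},\qquad v=mM-uc-mw_0,$$
$$k=t-u-v,\qquad w_1=w-w_0,\qquad q=k+w_1 .$$
By (4),
$$mN_1=mq+nk+vc+u+\delta.\tag{9}$$

**Bounds on these numbers.** We claim that
$$u\ge m,\qquad u+\delta\ge(m-1)(n-1),\qquad v\le\bar v,\qquad k\ge0.\tag{10}$$
The first two inequalities follow from (3) if $u\ge m(n-1)$. This holds when $u=u_0$, and also when $\delta\le0$. In the remaining case, $u=t-m+1$ and $\delta>0$. Then $u+\delta\ge m(n-1)$. Moreover $m<n$, since $m=n$ and (3) force $\delta=0$. Thus $n\ge3$ and $u>m(n-2)\ge m$.

The last two inequalities are immediate if $v\le m-1$. If $v\ge m$, then $w_1=0$. In this case $u=t-m+1$ is impossible, because (9) and (5) would give
$$mN_1=(m-1)c+(m-1-v)+u+\delta\le mL .$$
So $u=u_0$ and $v\le v_0$. Now (9) and (5) give $k(c+1)\ge m(N_1-L)>0$. This proves (10).

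Put $u$ marked points and $w_0$ plain points at height $0$. Put $v$ marked points at height $\infty$. Leave the other $q$ points off $H$, of which $k$ are marked. All positions and marks are generic. The conditions on $g$ and $h$ are now separate.

**The conditions on $g$.** We have $m(M-u-w_0)=u(n-1)+v\ge m(n-1)$. By Theorem 3.1 on $H$, the points of height $0$ leave a space of dimension $v$. The $v$ generic conditions $\lambda\cdot g(a)=0$ at height $\infty$ then force $g=0$.

**The conditions on $h$.** Let $\mathcal R\subset S_{d-1}^m$ be the space defined by the points off $H$ and the points of height $\infty$. We show that
$$\dim\mathcal R=u+\delta,\qquad\text{and no nonzero element of $\mathcal R$ vanishes on $H$.}\tag{11}$$
The $u$ generic conditions $\lambda\cdot h(a)=0$ at height $0$ will then leave dimension $\max\{\delta,0\}$, as required.

By (9), the first part of (11) says that the conditions defining $\mathcal R$ are independent. Both parts may therefore be checked after specializing the marks. List the $k$ marked points off $H$, followed by the $v$ points of height $\infty$. Give them the marks $\mathbf e_1,\dots,\mathbf e_m,\mathbf e_1,\dots$ in cyclic order. Let $k_j$ and $v_j$ count the points of the two kinds with mark $\mathbf e_j$. Within each of the three lists $(k_j)$, $(v_j)$ and $(k_j+v_j)$, the entries differ by at most one.

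The system now splits over the components of $h$. The form $h_j$ has

- $k_j$ double points and $q-k_j$ simple points off $H$;
- $v_j$ double points of its restriction to $H$, and $v-v_j$ simple points on $H$.

The number of conditions off $H$ and the total number of conditions are, respectively,
$$\alpha_j=q+nk_j,\qquad \beta_j=q+v+(n-1)(k_j+v_j)+k_j .$$
Within each of these two lists the entries differ by at most $n$. By (9), their sums are $mN_1-vc-u-\delta$ and $mN_1-u-\delta$. Using (3), (5) and (10), we obtain
$$m\alpha_j\ge mN_1-vc-u-\delta-n(m-1)\ge m(N_2+\theta)-(m-1),$$
$$m\beta_j\le mN_1-u-\delta+n(m-1)\le mN_1+(m-1).$$
As $\alpha_j$ and $\beta_j$ are integers,
$$\alpha_j\ge N_2+\theta,\qquad \beta_j\le N_1.\tag{12}$$
We also have $q-k_j\ge2$. Otherwise, for $i\ne j$, we would have $k_i\le1$, hence $k_j\le2$ and $q\le3$. This gives $\alpha_i\le n+3<\binom{n+2}{2}\le N_2$, contrary to (12).

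*No nonzero multiple of $x_0$ satisfies the conditions off $H$.* Dividing such a form by $x_0$ gives a form of degree $d-2$ with $k_j$ generic double points and $q-k_j\ge2$ generic simple points. For $d\ge5$, it is zero by (12) and Lemma 3.2.

For $d=4$ it is a quadric. If $k_j\ge n$, the double points leave a space of dimension at most one, which a simple point removes. If $k_j\le n-1$, take the double points to be coordinate points. They give rank $k_j(n+1)-\binom{k_j}{2}$. Since $\alpha_j-\binom{k_j}{2}\ge\alpha_j-\theta\ge N_2$, the simple points again force the quadric to vanish.

*The $\beta_j$ conditions on $h_j$ are independent.* We have $v_j\le n$, since $v\le2n-2$. Any $n$ points lie on a hyperplane, so the $k_j+v_j$ points with mark $\mathbf e_j$ are generic in $\mathbb P^n$, up to a change of coordinates. Since $v\ge2v_j-1$,
$$(k_j+v_j)(n+1)=\beta_j-(q-k_j)-(v-2v_j)<N_1 .$$
By Lemma 3.2 in degree $d-1$, full double points at these positions give independent conditions. They include all our conditions at these positions.

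Next impose the generic simple points off $H$, and then the generic simple points on $H$. The former are independent because $\beta_j\le N_1$. After they are imposed, no nonzero form vanishing on $H$ remains. Hence the latter are independent too.

This proves (11) and completes the proof of Theorem 3.1. ∎

**Example 3.5 (Four ternary quartics).** Take $n=2$, $d=4$, $m=4$ and $t=r=10$, so that $N=15$ and $s=5$. The reduction gives two copies of a problem with two forms, five marked points and five plain points. In that problem $u=3$, $v=k=1$ and $w_0=0$. The pair of binary quartics $g$ satisfies $9+1$ conditions and vanishes. The two cubics in $h$ satisfy nine and eight conditions. This leaves dimension three, which the three points of height $0$ remove. Hence four generic ternary quartics lie in the span of ten fourth powers.

## 4. Tensor decompositions for several datasets

### 4.1. The simultaneous Waring problem

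Let $\Sigma_r$ be the Zariski closure of the set of tensors $\sum_{i=1}^r\lambda_i\otimes a_i^{\otimes d}$, where $\lambda_i\in\mathbb C^m$ and $a_i\in\mathbb C^p$. It is the affine cone over the $r$-th secant variety of $\mathbb P^{m-1}\times\mathbb P^{p-1}$ in bidegree $(1,d)$.

**Theorem 4.1.** *Let $d\ge4$, $m,p\ge2$ and $1\le r\le N$. Then*
$$\dim\Sigma_r=\min\{mN,\ r(m+p-1),\ r(m+N-r)\}.$$
*In particular, this is less than the expected dimension $\min\{mN,r(m+p-1)\}$ if and only if $N-p+1<r<\min\{m,N\}$.*

*Proof.* If $r\le N-n$, apply Terracini's lemma and Theorem 3.1 with $t=r$. In this range the third term of the minimum is at least the second.

Suppose that $s=N-r<n$. By Lemma 3.2, a form that vanishes at all $r$ points and is singular at one of them is zero. The derivative conditions on $W^m$ therefore say that $\lambda_i\cdot f=0$ for all $i$. They have rank $s\min\{m,r\}$. Thus
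$$\dim\Sigma_r=mr+s\min\{m,r\}=\min\{mN,\ r(m+N-r)\}.$$
In this range the third term is smaller than the second. It is smaller than the first exactly when $(m-r)(N-r)>0$. ∎

The range in the last sentence of the theorem is the known *unbalanced* range. There $\Sigma_r$ consists of all $m\times N$ matrices of rank at most $r$. So Theorem 4.1 proves the conjectured classification of [AB13] in all bidegrees $(1,d)$ with $d\ge4$.

For uniqueness we use two published results.

**Lemma 4.2.** *Let $X\subset\mathbb P^{D-1}$ be an irreducible variety of dimension $e$ that lies in no hyperplane.*

(a) *If $j+e<D$, the span of $j$ generic points of $X$ meets $X$ only in those points* [CC02, Proposition 2.6].

(b) *Suppose that the Gauss map of $X$ is generically finite, and that the affine tangent spaces at $j+1$ generic points are linearly independent. Then a generic point of the $j$-th secant variety lies in the span of a unique set of $j$ points of $X$* [MM24, Theorem 1.5].

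**Corollary 4.3.** *Let $d\ge4$, $p\ge2$ and $2\le m\le N$, and put $R=mN/(m+p-1)$.*

(a) *The least number of $d$-th powers of linear forms whose span contains $m$ generic forms is $\max\{m,\lceil R\rceil\}$.*

(b) *Assume also that $m\le N-p+1$. A generic element of $\Sigma_r$ has a unique decomposition with $r$ terms if $r<\lfloor R\rfloor$, finitely many if $r=\lfloor R\rfloor$, and infinitely many if $r>\lfloor R\rfloor$.*

*Proof.* For $r\le N$, Theorem 4.1 gives $\dim\Sigma_r=mN$ exactly when $r\ge R$ and $r\ge m$. This proves (a).

The assumption in (b) is equivalent to $R\le N-n$. For $r\le R$, the dimension of $\Sigma_r$ is then the number $r(m+n)$ of parameters, so there are finitely many decompositions. For $r>R$ the number of parameters exceeds $mN$. Uniqueness for $r+1\le R$ follows from Lemma 4.2(b), since a smooth nonlinear projective variety has a generically finite Gauss map. ∎

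### 4.2. Identifiability of cICA

Foreground patterns have special marks and impose no conditions on the other slices, so Corollary 4.3 does not apply to (1). The plain points in Theorem 3.1 let us handle them.

**Theorem 4.4.** *Let $d\ge4$, $m,p\ge2$, $r\ge1$ and $\ell\ge0$. Let $T$ be given by (1) with generic parameters, and put $P=r(m+p-1)+\ell p$.*

(a) *If $r+\ell p>N$ or $P>mN$, then $T$ has infinitely many decompositions of the shape (1).*

(b) *If $r+\ell p\le N-p$ and $P\le mN-2p$, then the decomposition is unique.*

*Proof.* The lists of summands form an irreducible variety of dimension $P$. With the $a_i$ and the background slices fixed, the foreground slice still has $r+\ell p$ parameters. Comparing dimensions proves (a).

For (b), associate to a decomposition the space $\mathcal F\subset S_d^m$ that annihilates the variations of its summands. It is defined by the marked points $(a_i,\lambda_i)$ and by the requirement that $f_1$ be singular at each $b_j$. Its *base locus* is the common zero set of all components of all tuples in $\mathcal F$.

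*Step 1. For generic parameters, the $P$ conditions are independent, and each $a_i$ is isolated in the base locus.* Define $k\ge0$ by
$$k+1=\min\left\{r,\ \left\lfloor\frac{N-r-\ell p-1}{n}\right\rfloor\right\}.$$
Specialize $\lambda_1,\dots,\lambda_k$ to $\mathbf e_1$, and take the other marks generic with first coordinate zero. The conditions on $f_1$ separate from those on $(f_2,\dots,f_m)$.

Since $r+\ell p+(k+1)n<N$, Lemma 3.2 shows that the conditions on $f_1$ are independent. They remain so if we also require $f_1$ to be singular at $a_{k+1}$. Thus the differentials at $a_{k+1}$ of the admissible forms $f_1$ span the cotangent space.

The tuple $(f_2,\dots,f_m)$ has $r-k$ marked points and $k$ plain points. We have
$$n(r-k)<(m-1)(N-r).$$
If $k=r-1$, this follows from $N-r\ge p$. Otherwise $nk\ge N-r-\ell p-2n$, and it follows from $P\le mN-2p$. Hence these conditions are independent, by Theorem 3.1 for $m\ge3$ and by Lemma 3.2 for $m=2$.

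Over the open set where all $P$ conditions are independent, the spaces $\mathcal F$ form a vector bundle. The spanning property at $a_{k+1}$ is open there, so it holds generically. By symmetry it holds at every $a_i$. This proves Step 1.

*Step 2. The shared patterns are unique.* By Step 1, the variety $\Sigma$ parametrized by (1) has dimension $P$. A proper closed set of lists of summands has an image of smaller dimension. So every decomposition of a generic $T$ has the generic properties in Step 1. For the same reason, its shared patterns satisfy Lemma 4.2(a) for the Veronese variety, as $r+n<N$. Also $T$ is a smooth point of $\Sigma$. Near each decomposition, summation is thus a local analytic isomorphism onto $\Sigma$, and $\mathcal F$ is the annihilator of the tangent space of $\Sigma$.

Consider a second decomposition, with patterns $a_i'$ and $b_j'$. Multiply the shared summands of the first decomposition by scalars $\gamma_i$ close to $1$. This leaves $\mathcal F$ unchanged. The second decomposition deforms continuously to a decomposition of the new sum, which has the same space $\mathcal F$. Its shared patterns stay in the base locus of $\mathcal F$, where they are isolated. They are therefore constant in $\mathbb P^n$. The second slice now gives
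$$\sum_{i=1}^r\gamma_i(\lambda_i)_2\,a_i^{\otimes d}\in\operatorname{Span}\{(a_1')^{\otimes d},\dots,(a_r')^{\otimes d}\}$$
for all $\gamma$ in an open set. So each $a_i^{\otimes d}$ lies in this span. By Lemma 4.2(a), the two sets of shared patterns agree up to scale.

*Step 3. The foreground patterns are unique.* Assume $\ell\ge1$. Let $Y\subset\mathbb P^{N-r-1}$ be the closure of the projection of the Veronese variety from the span of the $a_i^{\otimes d}$. Since $r+(\ell+1)p\le N$, Lemma 3.2 shows that $Y$ has dimension $n$ and that $\ell+1$ generic affine tangent spaces of $Y$ are independent.

To see that the Gauss map of $Y$ is generically finite, it suffices to find a form that vanishes at the $a_i$ and has a nondegenerate singularity at a generic point $b$. Start with a generic form $F$ singular at $b$. Its singularity is nondegenerate, and its multiples are the only forms in $S_d$ that are singular at $b$ and vanish on its zero set. As $r\le N-p-1$, we can choose $r$ points of that zero set whose conditions are independent of each other and of the double point $b$. By independence, $F$ deforms to a solution when these $r$ points move to generic positions. Its singularity stays nondegenerate.

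By Step 2, both decompositions project to decompositions of the same generic point of the $\ell$-th secant variety of $Y$. Lemma 4.2(b) shows that the $b_j$ and the $b_j'$ have the same images in $Y$. Lemma 4.2(a), applied to $a_1,\dots,a_r,b_j$, shows that the foreground patterns agree up to order and scale.

Finally, the $r+\ell$ tensors $a_i^{\otimes d}$ and $b_j^{\otimes d}$ are linearly independent. The patterns therefore determine all the coefficients. ∎

**Example 4.5.** Several experiments in [WMS24] use $p=30$ and $d=4$, so that $N=40920$. For two datasets and $r=\ell$, Proposition 4.2 of that paper gives generic uniqueness for $r\le681$. Theorem 4.4 gives it for $r\le1319$ and rules it out for $r\ge1321$. For ten datasets and two foreground patterns, uniqueness holds for $r\le10489$ and fails for $r\ge10491$.

## 5. Summary

We found the dimension of the set of tuples of complex symmetric tensors of order at least four that share a given number of rank one terms. For two or more tensors, the only departure from the parameter count is the unbalanced range. This gives the generic simultaneous Waring rank in these degrees. The same interpolation theorem locates the limit of generic identifiability for cICA to within $2p$ parameters, for one foreground and any number of backgrounds.

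Two directions remain. The first is to treat orders two and three. Our proof applies the Alexander–Hirschowitz theorem in degree $d-1\ge3$, and London's example shows that the statement itself must change for cubics. The second is to decide uniqueness at $r=\lfloor R\rfloor$ in Corollary 4.3 and inside the margins of Theorem 4.4. For a single tensor, the corresponding question below the generic rank is answered in [COV17].

## Appendix A. Proof of Lemma 3.4

We have $M=\binom{n+d-1}{d}$ and $L=\binom{n+d-2}{d-1}$. In particular,
$$L\ge\frac{n(n+1)(n+2)}{6}\ge n^2 .$$
For $n\ge3$ we have $M\ge\binom{n+3}{4}\ge n(2n-1)\ge nc$, so $u_0\ge mn$. For $n=m=2$ we have $u_0\ge3$. This proves the first two assertions.

Since $\bar v\le c-1$ and $u_0\le mM/c$, inequality (5) follows from
$$\psi(m)+\frac Mc+\theta\le L,\tag{13}$$
where
$$\psi(m)=\frac{c(c-1)+n(m-1)}{m}=m+3n-3+\frac{n^2-4n+2}{m}.$$
We also use the bound
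$$\frac Mc\le\frac{n+d-1}{d(n+1)}\,L .$$

**The case $n\ge6$.** Here $n^2-4n+2\ge2n\ge2m$, so $\psi(m)\le\psi(2)=n^2/2+n$. Hence $\psi(m)+\theta\le n^2$. Also $M/c\le L/3$, and $2L/3\ge n(n+1)(n+2)/9\ge n^2$. This proves (13).

**The case $n\in\{3,4,5\}$ and $d\ge5$.** Here $\theta=0$ and $M/c\le7L/20$. For these three values of $n$, we have $\psi(m)\le9,14,19$ and $L\ge15,35,70$, respectively. In each case $\psi(m)\le13L/20$.

**The case $n=2$ and $d\ge7$.** Inequality (13) reads $4+(d+1)/3\le d$, which holds.

Twelve triples remain. The table evaluates both sides of (5) for each of them.

| $d$ | $n$ | $m$ | $c$ | $u_0$ | $\bar v$ | left side | right side |
|---|---|---|---|---|---|---|---|
| 4 | 2 | 2 | 3 | 3 | 1 | 8 | 8 |
| 5 | 2 | 2 | 3 | 4 | 1 | 9 | 10 |
| 6 | 2 | 2 | 3 | 4 | 2 | 12 | 12 |
| 4 | 3 | 2 | 4 | 7 | 2 | 18 | 18 |
| 4 | 3 | 3 | 5 | 9 | 2 | 25 | 27 |
| 4 | 4 | 2 | 5 | 14 | 1 | 23 | 34 |
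| 4 | 4 | 3 | 6 | 17 | 3 | 43 | 51 |
| 4 | 4 | 4 | 7 | 20 | 3 | 53 | 68 |
| 4 | 5 | 2 | 6 | 23 | 2 | 40 | 58 |
| 4 | 5 | 3 | 7 | 30 | 2 | 54 | 87 |
| 4 | 5 | 4 | 8 | 35 | 3 | 74 | 116 |
| 4 | 5 | 5 | 9 | 38 | 8 | 130 | 145 |

In every row the left side is at most the right side. ∎
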